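\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\nested}{\textsc{Nested-MNL}}
\newcommand{\sample}{\textsc{Sample-MNL}}
\newcommand{\cover}{\textsc{Cover-MNL}}

\title{Optimizing Revenue over Arbitrary Assortments in Sub-linear Time\\ without an Exact Search Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A retailer stores an arbitrary collection of $N$ assortments and must find one of nearly maximum revenue for each arriving multinomial logit customer. Tulabandhula, Sinha and Karra gave a sub-linear time guarantee for this problem, assuming a sub-linear time solver for \emph{exact} maximum inner product search. We remove this assumption. Suppose that assortments have at most $c\ln N$ items, from a catalog of any size $n$, and that the no-purchase probability is at least $\pi$. With space $\tO(N^{1+\eta})$ we find an $\epsilon$-optimal assortment in time $O(n)+\tO(N^{1-\delta})$, where $\delta=\Omega(\eta\epsilon\pi/\log(c/\eta\epsilon\pi))$. A variant has error probability zero. As $c$ grows, $\delta\sim\eta\ln\Lambda/\ln c$ for an explicit $\Lambda=\Lambda(\epsilon,\pi)$. We prove that this is optimal, including the constant, among indexes based on data-independent filters. Under the Orthogonal Vectors Conjecture, neither of our two hypotheses can be dropped for any kind of index. When the exact solver is available, we find an exactly optimal assortment and eliminate $\epsilon$ from the time, space and error bounds.
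\end{abstract}

\section{Introduction}

Assortment optimization asks which set of items a seller should display, given a model of how customers choose. Under the multinomial logit (MNL) model it is well understood when the feasible sets have structure, such as a capacity constraint \citep{RSS}. Feasible sets that come from transaction logs or business rules may be no more than a long list. If each customer has her own preferences, scanning this list on every arrival is expensive. The list changes rarely, so it is natural to index it in advance.

\citet{TSK} study this problem for $N$ assortments over $n$ items. They run a noisy binary search on the optimal revenue and answer each comparison by maximum inner product search (MIPS). Their main theorem bounds the error probability of the search, and gives time $O(nN^\rho\log(1/\epsilon\gamma))$ for tolerance $\epsilon$ and failure probability $\gamma$. It assumes that the MIPS solver returns an exact maximizer with constant probability in time $O(nN^\rho)$.

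The nearest neighbor structures proposed for this task are approximate. For assortments of $C$ items, making them accurate enough gives only $\rho=1-O(C^{-1/2})$ in the worst case (Section~\ref{sec:mips}). This is time $N^{1-o(1)}$ already when $C$ is of order $\log N$. That size is typical: the itemset collections of \citet{TSK} have tens of thousands of assortments, with up to 16 items each.

We work directly with the MNL revenue function. Our one assumption on the customer is a lower bound $\pi$ on the probability of buying nothing when all items are shown. (\citet{TSK} set this probability to $30\%$ for their real dataset.) The contributions are as follows; see also Table~\ref{tab:summary}.

\begin{itemize}
\item Given an exact MIPS solver, \nested{} finds an exactly optimal assortment. Its error bound has a smaller base than the earlier one, and no factor $1/\epsilon$ (Theorem~\ref{thm:nested}).
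\item Our main result needs no solver. For $C\le c\ln N$, \sample{} runs in time about $N^{1-\delta}$, with $\delta$ of order $1/\log c$ whatever the size of the catalog (Theorem~\ref{thm:main}). One deterministic index serves all prices, preferences and confidence levels.
\item On the same index, \cover{} is always $\epsilon$-optimal and has sub-linear expected time (Theorem~\ref{thm:cover}).
\item The exponent is asymptotically optimal, with its leading constant, among filter indexes (Theorem~\ref{thm:lower}). The restrictions on $C$ and $\pi$ are conditionally necessary for every index (Proposition~\ref{prop:ov}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Needs & Output & Time per customer\\
\midrule
Exhaustive search & -- & optimal & $O(n+CN)$\\
\citet{TSK} & exact MIPS & revenue within $\epsilon$ & $O(nN^\rho\log\frac1{\epsilon\gamma})$\\
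\nested & exact MIPS & optimal & $O(nN^\rho\log\frac1\gamma)$, expected\\
\sample & $\pi>0$ & $\epsilon$-optimal & $\tO((n+N^{1-\delta})\log\frac1\gamma)$\\
\cover & $\pi>0$ & always $\epsilon$-optimal & $\tO(n+N^{1-\delta_0})$, expected\\
\bottomrule
\end{tabular}
\caption{Guarantees for an arbitrary collection. The exponents $\delta\ge\delta_0$ are positive constants when $C\le c\ln N$ with $c$ fixed, and they coincide for large $c$.}
\label{tab:summary}
\end{table}

Section~\ref{sec:prelim} gives the model and the earlier guarantee. Section~\ref{sec:alg} presents the algorithms, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:end} concludes. Appendix~\ref{app:related} discusses related work and the origins of our techniques. Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assortment Planning}

The collection $\cS$ consists of $N\ge2$ subsets of $[n]=\{1,\dots,n\}$, each of size at most $C$. A \emph{request} consists of prices $p_1,\dots,p_n$ and MNL weights $v_0>0$ and $v_1,\dots,v_n\ge0$. We measure revenue in units of the largest price and rescale the weights, so that
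\[
0\le p_i\le1,\qquad v_0+v_1+\dots+v_n=1 .
\]
The revenue of $S$ is
\[
R(S)=\frac{1}{D(S)}\sum_{i\in S}p_iv_i,\qquad\text{where } D(S)=v_0+\sum_{i\in S}v_i .
\]
Let $S^*$ maximize $R$ over $\cS$, and put $\theta^*=R(S^*)$. An assortment is \emph{$\epsilon$-optimal} if its revenue is at least $\theta^*-\epsilon$. Arithmetic operations have unit cost.

\begin{definition}
A request is \emph{$\pi$-regular} if $v_0\ge\pi$.
\end{definition}

For a threshold $K\in[0,1]$, write $w_i=v_i(p_i-K)$. Then
\begin{equation}\label{eq:linear}
\sum_{i\in S}w_i=Kv_0+(R(S)-K)D(S).
\end{equation}

\subsection{Maximum Inner Product Search and the Earlier Guarantee}\label{sec:mips}

By \eqref{eq:linear}, deciding whether some assortment has revenue above $K$ reduces to maximizing $\sum_{i\in S}w_i$, which is a MIPS problem.

\begin{definition}
An \emph{exact MIPS solver} with exponent $\rho\in(0,1)$ and failure probability $P_e$ builds, for any collection $\cS'$, a randomized structure of size $O(n|\cS'|^{1+\rho})$. For each fixed query, the structure returns a member of $\cS'$ in time $O(n|\cS'|^\rho)$, and this member is a maximizer with probability at least $1-P_e$.
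\end{definition}

Theorem~3.1 of \citet{TSK} uses $T$ independent copies of such a structure on $\cS$. In our units, it states that their estimate $\hat\theta_T$ satisfies
\begin{equation}\label{eq:old}
\P(|\hat\theta_T-\theta^*|>\epsilon)\le\frac{1-\epsilon}{\epsilon}\left(\frac{P_e}{2\alpha}+\frac{1-P_e}{2(1-\alpha)}\right)^T,\qquad P_e\le\alpha<\tfrac12 .
\end{equation}

They obtain the solver from $(1+\nu)$-approximate nearest neighbor search on the unit sphere, with $\nu$ small. Their vector for an assortment of size $C$ has norm at least $\sqrt C$. If the customer's weight lies on a bounded number of items, all normalized inner products are therefore $O(C^{-1/2})$, and the approximation guarantee is vacuous unless $\nu=O(C^{-1/2})$. The exponents $(1+\nu)^{-2}$ of \citet{AI} and $(2(1+\nu)^2-1)^{-1}$ of \citet{AR} are then both $1-O(C^{-1/2})$.

\section{New Algorithms for Assortment Planning}\label{sec:alg}

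All three algorithms replace binary search by the same step: they take their threshold from a random part of the collection. Few assortments beat such a threshold. The algorithms differ in how they look for those few.

\subsection{First Algorithm: \nested}

Put $\cS_0=\cS$, and obtain $\cS_{j+1}$ by keeping each member of $\cS_j$ independently with probability $1/2$. On each nonempty $\cS_j$, build $T(j+1)$ independent copies of an exact MIPS structure.

\begin{algo}[\nested]
Start with any $\hat S\in\cS$. Visit the nonempty levels in decreasing order of $j$. Query each copy at the current level once, with $K=R(\hat S)$, and replace $\hat S$ by the answer whenever the answer has larger revenue. Return $\hat S$.
\end{algo}

The update is that of \citet{Din}, and the use of random subproblems follows \citet{Cla} and \citet{Chan}.

\begin{theorem}\label{thm:nested}
For every request and every $P_e<1$, \nested{} satisfies
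\[
\P\big(R(\hat S)\ne\theta^*\big)\le\frac32\left(\frac{1+P_e}{2}\right)^T .
\]
Its expected time is $O(TnN^\rho/(1-2^{-\rho})^2)$ and its expected space is $O(TnN^{1+\rho})$.
\end{theorem}

The base in \eqref{eq:old} exceeds $P_e+(1-P_e)/2=(1+P_e)/2$ for every admissible $\alpha$. For fixed $\rho$ and $P_e$, the factor $\log(1/\epsilon\gamma)$ in the time and the space becomes $\log(1/\gamma)$.

\subsection{Second Algorithm: \sample}

We now dispense with the solver. Fix $\epsilon\in(0,1/3]$, $\pi\in(0,1/2]$, a space parameter $\eta\in(0,1]$, and a number $c\ge1$ with $C\le c\ln N$. The number $c$ may depend on $N$. The notation $\tO$ hides a fixed power of $c\log N\log(2n)/(\epsilon\pi)$. The constant that governs the problem is
\[
\Lambda=1+\frac{4\epsilon\pi(1+\pi)}{(1-(1+\pi)\epsilon)^2}\in[1+4\epsilon\pi,\,5].
\]

Given $K$, say that item $i$ \emph{agrees} with $S$ if $w_i>0$ and $i\in S$, or if $w_i<0$ and $i\notin S$. Define
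\[
\sigma(S)=\sum_{i\text{ agrees with }S}|w_i|,\qquad
\sigma_0=Kv_0+\sum_{i:\,w_i<0}|w_i|,\qquad
W=\sum_{i=1}^n|w_i|\le1 .
\]
An additive gap in revenue becomes a multiplicative gap in $\sigma$ that depends on neither $n$ nor $C$.

\begin{lemma}\label{lem:gap}
Let the request be $\pi$-regular. If $R(S)\le K$, then $\sigma(S)\le\sigma_0$. If $R(S)\ge K+\epsilon$, then $\sigma(S)\ge\max\{\Lambda\sigma_0,\epsilon\pi\}$.
\end{lemma}

Draw $t$ items with probabilities $|w_i|/W$. An assortment of the second kind is at least $\Lambda^t$ times as likely to agree with all of them as one of the first kind. We would like to store the agreeing assortments for every possible draw. However, an assortment omits almost all $n$ items, so it would be stored about $n^t$ times. We therefore hash the omitted items into buckets. Set
\begin{equation}\label{eq:param}
\xi=\frac{\epsilon\pi}{8\sqrt{1+\ln c}},\quad
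\lambda=(1-8\xi)\Lambda,\quad
\Gamma=\frac{14c}{\xi\eta},\quad
\tau=\frac{\eta}{\ln(\Gamma\ln^2\Gamma)},\quad
\delta=\tau\ln\lambda .
\end{equation}
Let $M$ be the least power of two with $M\ge2C/\xi$.

\begin{lemma}\label{lem:hash}
There is an explicit family $\cH$ of $\tO(1)$ maps $[n]\to[M]$, each computable in time $\tO(1)$, such that a uniform $h\in\cH$ satisfies $\P(h(i)\in h(S))\le\xi$ whenever $|S|\le C$ and $i\notin S$.
\end{lemma}

A \emph{key} is a triple $(h,A,B)$ with $h\in\cH$, $A\subseteq[n]$, $B\subseteq[M]$ and $|A|+|B|\le\tau\ln N$. Its \emph{list} is
\[
\{S\in\cS:\ A\subseteq S,\ B\cap h(S)=\emptyset\}.
\]
The index stores all nonempty lists.

\begin{lemma}\label{lem:space}
Each assortment lies in at most $|\cH|N^\eta$ lists. The index can be built deterministically in time and space $\tO(N^{1+\eta})$, and a list can be located in time $\tO(1)$.
\end{lemma}

To \emph{probe} with a map $h$ and some items is to read the list of $(h,A,B)$, where $A$ consists of those items with $w_i>0$, and $B$ is the image under $h$ of those with $w_i<0$. We charge one unit for each probe and one for each entry read.

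\begin{algo}[\sample]
Let $t=\lfloor\tau\ln N\rfloor$ and $m=\lceil20N^{1-\delta}\rceil$. Run $T$ independent rounds of the following, and return the best assortment $\hat S$ seen.
\begin{enumerate}
\item Draw $m$ members of $\cS$ uniformly with replacement. Let $K$ be the largest of their revenues, and compute $w$. If $W=0$, end the round.
\item Draw $h\in\cH$ uniformly and $t$ independent items with probabilities $|w_i|/W$, and probe with them. Repeat, stopping as soon as $m$ units have been spent.
\end{enumerate}
\end{algo}

\begin{theorem}[Main theorem]\label{thm:main}
For every collection and every $\pi$-regular request, \sample{} takes time $O(Tn)+\tO(TN^{1-\delta})$ and satisfies
\[
\P\big(R(\hat S)<\theta^*-\epsilon\big)\le3^{-T}.
\]
The exponent obeys $\delta\ge\eta\epsilon\pi/(2\ln\Gamma)$, and for fixed $\epsilon,\pi,\eta$,
\[
\delta=(1+o(1))\,\frac{\eta\ln\Lambda}{\ln c}\qquad(c\to\infty).
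\]
If at most $N^\delta/100$ assortments are $\epsilon$-optimal, then $\hat S$ is exactly optimal with probability at least $1-2^{-T}$.
\end{theorem}

\noindent\textit{Proof outline:} If $K>\theta^*-\epsilon$, the first step has already succeeded. Otherwise, by Lemmas~\ref{lem:gap} and~\ref{lem:hash}, a probe is at least $\lambda^t$ times as likely to meet $S^*$ as to meet a given assortment of revenue at most $K$. Such assortments cost at most $N\lambda^{-t}$ units in expectation before $S^*$ is found. The others number at most $N/m$ in expectation, few enough to be read in every probe. The full proof is in Appendix~\ref{app:upper}.

\medskip
All randomness is drawn after the request arrives. Hence the space does not grow with $T$, and the guarantee holds even for requests that depend on earlier answers.

\subsection{Third Algorithm: \cover}

Independent probes can all miss $S^*$. We now correlate them so that one must succeed, while each has nearly the same distribution as before. The tool is a Tur\'an system, which \citet{GPY} and \citet{Ahle} used to avoid false negatives in similarity search. Put
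\[
\tau_0=\min\{\tau,\xi\epsilon\pi/3\},\qquad
\delta_0=\tau_0\ln\lambda,\qquad
G=\lceil(C+1)/(\xi\epsilon\pi)\rceil .
\]

\begin{algo}[\cover]
Let $t=\lfloor\tau_0\ln N\rfloor$. If $t=0$, scan $\cS$. Otherwise do the following, and return the best assortment seen.
\begin{enumerate}
\item Let $K$ be the largest revenue among $\lceil N^{1-\delta_0}\rceil$ independent uniform members of $\cS$. If $W<\max\{\Lambda\sigma_0,\epsilon\pi\}$, stop. Otherwise put $y=\max\{\Lambda\sigma_0,\epsilon\pi\}/W$.
\item Create slots indexed by $\mathbb Z_G$, and give item $i$ exactly $\lfloor G|w_i|/W\rfloor$ of them. Label further slots \emph{true} until the true slots and the slots of items with $w_i<0$ together number $\lfloor G\sum_{w_i<0}|w_i|/W\rfloor$. Label the rest \emph{false}.
\item Put $b=\lceil t/(\xi y)\rceil$ and $k=\lceil(1-2\xi)yb\rceil$. By greedy set cover, find a family $\cT$ of $t$-subsets of $[b]$ such that every $k$-subset of $[b]$ contains a member of $\cT$.
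\item Draw $u_1,\dots,u_b\in\mathbb Z_G$ independently and uniformly. For every $h\in\cH$, $s\in\mathbb Z_G$ and $J\in\cT$, inspect the slots $u_j+s$ for $j\in J$. If none is false, probe with $h$ and the items they hold.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:cover}
For every collection and every $\pi$-regular request, \cover{} always returns an $\epsilon$-optimal assortment. Its expected time is $O(n)+\tO(N^{1-\delta_0})$. For fixed $\epsilon,\pi,\eta$, we have $\delta_0=\delta$ for all sufficiently large $c$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

We first consider an adaptive version of the list-of-points model of \citet{ALRW}.

\begin{definition}
A \emph{filter} is a set of assortments. A \emph{filter index} chooses a family of filters, possibly at random, before seeing the collection $S_1,\dots,S_N$. Its \emph{replication} is the largest number of filters that contain one assortment. Given a request, it may compute freely, but it accesses the collection only through steps. In a \emph{step} it names a filter $F$ and a position $j$. It receives the first $j'\ge j$ with $S_{j'}\in F$, together with $S_{j'}$, or learns that there is none. Finally it outputs a position.
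\end{definition}

The model includes data-independent locality sensitive hashing on any fixed embedding of the assortments, combined with any adaptive search over thresholds. It also includes \sample{} and \cover{}, whose replication is $\tO(N^\eta)$; uniform samples are read from an empty key.

\begin{theorem}\label{thm:lower}
Fix $\epsilon\in(0,1/3]$, $\pi\in(0,1/2]$ and $\eta\in(0,1]$. There is a function
\[
d(c)=(1+o(1))\,\frac{\eta\ln\Lambda}{\ln c}\qquad(c\to\infty)
\]
with the following property for every sufficiently large fixed $c$. Suppose that a filter index has replication at most $N^{\eta+o(1)}$, and finds an $\epsilon$-optimal assortment with probability at least $2/3$ for every collection on $n\le c\ln N$ items and every $\pi$-regular request. Then, for all large $N$, it takes at least $N^{1-d(c)}$ steps in the worst case. This holds even if the prices are fixed in advance.
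\end{theorem}

Thus $\Lambda$ cannot be replaced by a larger constant in this model.

For unrestricted indexes we use the randomized Orthogonal Vectors Conjecture (OVC). It states that for each $\omega>0$ there is a $c_0$ such that no bounded-error algorithm decides in time $O(N^{2-\omega})$ whether two sets of $N$ vectors in $\{0,1\}^{c_0\log N}$ contain an orthogonal pair, one from each set.

\begin{proposition}\label{prop:ov}
Assume OVC, and let $\epsilon=1/15$. In each setting below, there are no constants $a,d>0$ such that collections of at most $N$ assortments on $n\le N$ items can be indexed in time $O(N^a)$ and answered $\epsilon$-optimally, with probability $2/3$, in time $O(nN^{1-d})$.
\begin{enumerate}
\item[(i)] Requests are $\frac12$-regular and $C\le c\ln N$, for every fixed $c$. The implied constants may depend on $c$, but $a$ and $d$ may not.
\item[(ii)] Requests are arbitrary and $C\le\ln N$.
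\end{enumerate}
\end{proposition}

Part (i) adapts the reductions of \citet{ARW} and \citet{Rub}.

\section{Concluding Remarks}\label{sec:end}

An arbitrary collection of assortments of logarithmic size can be searched in polynomially sub-linear time, with near-linear space and no chance of error, provided the no-purchase probability is bounded below. For large $c$ we have also determined the best exponent that filters can achieve.

These are worst-case asymptotic results. The saving $N^\delta$ is small at the sizes tested by \citet{TSK}, and we have run no experiments. Theorem~\ref{thm:lower} does not cover data-dependent or algebraic indexes, which may have better exponents. Extending the method to mixtures of MNL models is a natural next step.

\appendix

\section{Additional Related Work}\label{app:related}

\noindent\textit{Searching over thresholds:} \citet{GP} give sharp bounds for noisy binary search with asymmetric errors. With an error-free optimization oracle, \citet{DKNV} solve linear fractional combinatorial problems in $O(n\log n)$ calls. \citet{WCX} show that the deterministic minimax error after $T$ calls, for nonsmooth fractional programs, is $\exp(-T\log T+O(T))$. These bounds concern one oracle for the whole feasible region. Theorem~\ref{thm:nested} avoids a growing number of full-size calls by also querying small subcollections.

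\medskip\noindent\textit{Set similarity search:} The closest algorithms to our index are those of \citet{CP} and \citet{AK}, which filter unweighted sets by sampled tuples of elements. Sampling coordinates in proportion to their weight goes back to \citet{CL}, and testing absence through hashed buckets to \citet{Bloom}. Hypercontractive lower bounds for filters on planted instances appear in \citet{ALRW} and, for sets of unequal sizes, in \citet{AK}. Our proof of Theorem~\ref{thm:lower} follows that method. What we add is the tight conversion in Lemma~\ref{lem:gap}, an index for arbitrary signed weights whose exponent depends on $C/\log N$ and not on $n$, and a lower bound with the matching constant.

\medskip\noindent\textit{Partial match:} Requiring some items and forbidding others is a partial match query \citep{CIP}. In dimension $c\log N$, \citet{AJW} achieve time $N^{1-\Omega(1/(c\log^2c))}$ on worst-case data. For the equivalent orthogonal vectors problem, \citet{GGKS} achieve $N^{1-\Omega(1/\log c)}$ on random data. Our saving of order $1/\log c$ holds on worst-case data because it uses the revenue gap.

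\medskip\noindent\textit{Large catalogs:} \citet{FLS} optimize offer sets in time sub-linear in the number of items. They do not consider an arbitrary list of feasible sets.

\section{Proofs for Correctness and Time-Complexities}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
Let $G_j$ count the members of $\cS_j$ whose revenue is strictly larger than that of every member of $\cS_{j+1}$. If $G_j\ge k$, then the $k$ best members of $\cS_j$, with ties broken in a fixed order, were all discarded. So $\P(G_j\ge k)\le2^{-k}$.

Let $Y_j$ count the correct answers at level $j$. Suppose that level $j$ starts with $\hat S$ at least as good as every member of $\cS_{j+1}$. Then at most $G_j$ members of $\cS_j$ beat $\hat S$. No answer raises this number. By \eqref{eq:linear}, a correct answer lowers it unless it is already zero. By induction, $\hat S$ ends up optimal if $Y_j\ge G_j$ at every nonempty level.

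Each copy is used once and is independent of its query. Conditionally on the subcollections, $Y_j$ therefore stochastically dominates a $\mathrm{Bin}(T(j+1),1-P_e)$ variable $Y'_j$, which we take independent of $G_j$. With $x=((1+P_e)/2)^T$, the failure probability is at most
\[
\sum_{j\ge0}\P(G_j>Y_j')\le\sum_{j\ge0}\E\,2^{-Y'_j-1}=\frac12\sum_{j\ge0}x^{j+1}=\frac{x}{2(1-x)} .
\]
This is at most $3x/2$ when $x\le2/3$, and otherwise the claimed bound is trivial.

Finally, $\E|\cS_j|^\rho\le N^\rho2^{-j\rho}$ by Jensen's inequality, and $\E|\cS_j|^{1+\rho}\le N^{1+\rho}2^{-j}$. Multiplying by $Tn(j+1)$ and summing over $j$ gives the time and the space.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Write $R=R(S)$ and $D=D(S)$. Since $\sigma(S)=\sum_{i\in S}w_i+\sum_{w_i<0}|w_i|$, equation \eqref{eq:linear} gives
\[
\sigma(S)=\sigma_0+(R-K)D .
\]
This proves the first claim. If $R\ge K+\epsilon$, it gives $\sigma(S)\ge\sigma_0+\epsilon D\ge\epsilon\pi$. It remains to show that $\epsilon D\ge(\Lambda-1)\sigma_0$.

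For $p\in[0,1]$ we have $\max\{K-p,0\}\le K(1-p)$. Therefore
\[
\sigma_0\le K\Big(1-\sum_{i=1}^np_iv_i\Big)\le K(1-RD).
\]
Also $D(1-R)=v_0+\sum_{i\in S}v_i(1-p_i)\ge\pi$. Hence
\[
\frac{\sigma_0}{D}\le K\Big(\frac{1-R}{\pi}-R\Big)
\le\frac{K\,(1-(1+\pi)(K+\epsilon))}{\pi}
\le\frac{(1-(1+\pi)\epsilon)^2}{4\pi(1+\pi)}=\frac{\epsilon}{\Lambda-1},
\]
where the last inequality maximizes the quadratic over $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
We use standard polynomial hashing. Let $\ell=\lceil\log_2(n+1)\rceil$, and let $\mathbb F$ be the smallest field of characteristic two with at least $M\ell$ elements. Let $f_i\in\mathbb F[X]$ have the $\ell$ binary digits of $i$ as its coefficients. Fix a surjective $\mathbb F_2$-linear map $\phi:\mathbb F\to\mathbb F_2^{\log_2M}$, and identify its range with $[M]$. For $g,g'\in\mathbb F$, put $h_{g,g'}(i)=\phi(g'f_i(g))$. There are at most $4M^2\ell^2$ such maps.

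If $i\ne j$, then $f_i(g)=f_j(g)$ with probability at most $\ell/|\mathbb F|\le1/M$. For any other $g$, the element $g'(f_i(g)-f_j(g))$ is uniform, so $i$ and $j$ collide with probability $1/M$. A union bound over $j\in S$ gives $2C/M\le\xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:space}]
Put $s=\tau\ln N$ and $U=5c\ln N/\xi$. Then $s\le U$, and $C+M\le U$ because $M<4C/\xi$. For fixed $h$, the number of keys whose list contains $S$ is at most
\[
\sum_{j\le s}\binom{C+M}{j}\le\Big(\frac Us\Big)^s\Big(1+\frac sU\Big)^{C+M}\le\Big(\frac{eU}{s}\Big)^s .
\]
Since $\Gamma\ge e^2$, we have $\eta/\tau=\ln(\Gamma\ln^2\Gamma)\le2\ln\Gamma\le\ln^2\Gamma$. Thus
\[
\frac{eU}{s}=\frac{5ec}{\xi\tau}\le\frac{\Gamma\eta}{\tau}\le\Gamma\ln^2\Gamma=e^{\eta/\tau},
\]
and the count is at most $N^\eta$. To build the index, enumerate the keys of each assortment and sort the pairs (key, position). A list is located by binary search.
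\end{proof}

The next two proofs share two estimates. Put $\beta=(1-8\xi)\epsilon\pi$. We have $\lambda\le5$, and $\lambda\ge(1-\epsilon\pi)(1+4\epsilon\pi)\ge1+2\epsilon\pi$ because $\epsilon\pi\le1/6$. Also $\lambda^2/\beta\le25/(\epsilon\pi)\le\Gamma$, so $\tau\ln(\lambda^2/\beta)\le1$. Consequently, if $0<\tau'\le\tau$, $t=\lfloor\tau'\ln N\rfloor$ and $\delta'=\tau'\ln\lambda$, then
\begin{equation}\label{eq:est}
\lambda^{-t}\le5N^{-\delta'},\qquad\beta^{-t}\le N^{1-2\delta'},\qquad\delta'\le\tfrac12 .
\end{equation}
Next, let $K$ be the best revenue among $m$ independent uniform samples, and let $Z=|\{S\in\cS:R(S)>K\}|$. By symmetry, one further sample strictly beats all $m$ with probability at most $1/(m+1)$. Hence
\begin{equation}\label{eq:rank}
\E Z\le N/m .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A round spends $O(n)$ time computing $w$ and the partial sums of $|w_i|$. After that, each sample and each unit costs $\tO(1)$. This gives the time bound.

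Consider one round, and condition on a first step with $K\le\theta^*-\epsilon$. Lemma~\ref{lem:gap} gives $W\ge\sigma(S^*)>0$. Say that item $i$ \emph{$h$-agrees} with $S$ if $w_i>0$ and $i\in S$, or if $w_i<0$ and $h(i)\notin h(S)$. Let $\sigma_h(S)$ be the sum of $|w_i|$ over these items. Then $\sigma_h(S)\le\sigma(S)$, and $\E_h\sigma_h(S)\ge(1-\xi)\sigma(S)$ by Lemma~\ref{lem:hash}.

The probed list contains $S$ exactly when all $t$ items $h$-agree with $S$. This has probability $P(S)=\E_h(\sigma_h(S)/W)^t$. Jensen's inequality and Lemma~\ref{lem:gap} give
\[
P(S^*)\ge\Big(\frac{(1-\xi)\sigma(S^*)}{W}\Big)^t\ge\beta^t,
\qquad
P(S)\le\Big(\frac{\sigma_0}{W}\Big)^t\le\lambda^{-t}P(S^*)\quad\text{if }R(S)\le K .
\]

Let the probes continue without a budget, and let $X$ be the number of units spent up to the end of the first list that contains $S^*$. The probes are independent and identically distributed, and $Z\ge1$. By Wald's identity,
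\[
\E[X\mid K]=\frac{1+\sum_{S\in\cS}P(S)}{P(S^*)}\le N\lambda^{-t}+2Z\beta^{-t}.
\]
The round reads $S^*$ if $X\le m$. Markov's inequality, \eqref{eq:rank} and \eqref{eq:est} now give
\begin{equation}\label{eq:miss}
\P(K\le\theta^*-\epsilon\text{ and $S^*$ is not read})
\le\frac{N\lambda^{-t}}{m}+\frac{2N\beta^{-t}}{m^2}\le\frac14+\frac1{200}<\frac13 .
\end{equation}
Outside this event the round sees an $\epsilon$-optimal assortment. The rounds are independent, which proves the bound $3^{-T}$.

If at most $N^\delta/100$ assortments are $\epsilon$-optimal, then $\P(K>\theta^*-\epsilon)\le mN^{\delta-1}/100\le0.21$. Together with \eqref{eq:miss}, a round misses $S^*$ with probability less than $1/2$.

The lower bound on $\delta$ follows from $\ln\lambda\ge\ln(1+2\epsilon\pi)\ge\epsilon\pi$ and $\tau\ge\eta/(2\ln\Gamma)$. As $c\to\infty$, we have $\xi\to0$ and $\ln(\Gamma\ln^2\Gamma)\sim\ln c$, which gives the asymptotic formula.
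\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
If $t=0$, then $N\le5N^{1-\delta_0}$ by \eqref{eq:est}, so the scan is fast enough. If the algorithm stops in Step~1, then $\theta^*<K+\epsilon$ by Lemma~\ref{lem:gap}, since $\sigma(S^*)\le W$. In the remaining case $\epsilon\pi\le y\le1$ and $t\le k\le b$.

\emph{Rounding.} Step~2 is possible because $\lfloor x\rfloor+\lfloor x'\rfloor\le\lfloor x+x'\rfloor$. Let $f(S)$ be the fraction of slots that are true or hold an item that agrees with $S$. Then
\[
Gf(S)=\sum_{i\in S,\,w_i>0}\Big\lfloor\frac{G|w_i|}W\Big\rfloor+\Big\lfloor\frac GW\sum_{w_i<0}|w_i|\Big\rfloor-\sum_{i\in S,\,w_i<0}\Big\lfloor\frac{G|w_i|}W\Big\rfloor .
\]
Removing the at most $C+1$ floors gives $G\sigma(S)/W$. Hence
\begin{equation}\label{eq:round}
|f(S)-\sigma(S)/W|\le(C+1)/G\le\xi y .
\end{equation}
For a given $h$, say that a slot \emph{accepts} $S$ if it is true or holds an item that $h$-agrees with $S$. Let $f_h(S)$ be the fraction of accepting slots. As before, $f_h(S)\le f(S)$ and $\E_hf_h(S)\ge(1-\xi)f(S)$. The triple $(h,s,J)$ reads $S$ exactly when all its $t$ slots accept $S$.

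\emph{Correctness.} We may assume $K\le\theta^*-\epsilon$. By Lemma~\ref{lem:gap} and \eqref{eq:round}, some $h$ has $f_h(S^*)\ge(1-\xi)^2y\ge(1-2\xi)y$. Fix any $u_1,\dots,u_b$. The number of $j\in[b]$ for which slot $u_j+s$ accepts $S^*$ has average $bf_h(S^*)$ over $s$. So for some $s$ there are at least $k$ such $j$. They include a member $J$ of $\cT$, and the triple $(h,s,J)$ reads $S^*$.

\emph{The family $\cT$.} A uniform $t$-subset of $[b]$ lies in a given $k$-subset with probability
\[
\prod_{j=0}^{t-1}\frac{k-j}{b-j}\ge\Big(\frac{k-t}{b}\Big)^t\ge q:=\big((1-3\xi)y\big)^t\ge\beta^t .
\]
Each greedy choice therefore covers at least a fraction $q$ of the uncovered $k$-subsets. There are at most $2^b$ of these, so $|\cT|\le\lceil b/q\rceil$. Keeping, for each $t$-subset, a count of its uncovered supersets implements the greedy rule in time $4^bb^{O(1)}$. Since $b\le\frac13\ln N+1$, this is $\tO(N^{1/2})$, which is within the claimed bound by \eqref{eq:est}.

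\emph{The probes.} There are $|\cH|G|\cT|=\tO(1/q)$ triples. For each triple, the $t$ slots are independent and uniform. By Lemma~\ref{lem:gap} and \eqref{eq:round}, it reads a given $S$ with $R(S)\le K$ with probability at most $(y/\Lambda+\xi y)^t$. Since $(1-3\xi)/(1+\xi\Lambda)\ge1-8\xi$, this is at most $q\lambda^{-t}$. Given $K$, the expected cost of Step~4 is thus
\[
\tO\big(N\lambda^{-t}+(1+Z)\beta^{-t}\big).
\]
By \eqref{eq:rank}, $\E(1+Z)\le2N^{\delta_0}$. Now \eqref{eq:est} bounds the total by $\tO(N^{1-\delta_0})$.

Finally, $\tau=\Theta(1/\ln c)$ and $\xi=\Theta(1/\sqrt{\ln c})$ as $c\to\infty$, so $\tau_0=\tau$ for large $c$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Let $\mu$ be the law of a string $X\in\{0,1\}^n$ with independent $\mathrm{Bernoulli}(a)$ coordinates. Form $Q\subseteq[n]$ by selecting each $i$ with $X_i=1$ independently with probability $q$. Let $\mu_Q$ be the conditional law of $X$ given $Q$.

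\begin{lemma}\label{lem:hyper}
Let $0<a<1$, $0<q\le\min\{1/2,1-a\}$ and $r\ge2$. Suppose that $\kappa:=rqa^{-r}\le1/2$. Then every $F\subseteq\{0,1\}^n$ satisfies $\E_Q\,\mu_Q(F)^r\le\mu(F)^{r(1-\kappa)}$.
\end{lemma}

\begin{proof}
Put $s=1/(1-\kappa)\le r$ and $Uf=\E[f(X)\mid Q]$. We show that $\|Uf\|_r\le\|f\|_s$ for all $f\ge0$. The lemma is the case $f=\mathbf 1_F$.

Let $n=1$, normalize so that $\E f=1$, and write $f(1)=1+z$. The variable $Y=Uf-1$ has mean zero, equals $z$ with probability $aq$, and is constant otherwise. So $\E Y^2=z^2aq/(1-aq)\le2aqz^2$. The two values of $Uf$ are at most $1/a$ and $1/(1-aq)\le1/a$. Taylor's theorem gives
\[
\E(1+Y)^r\le1+\tfrac12r^2a^{2-r}\,\E Y^2\le1+r\kappa a^3z^2 ,
\]
so $\ln\|Uf\|_r\le\kappa a^3z^2$. The probability measure $f\mu$ has total variation distance $a|z|$ from $\mu$. Jensen's inequality under $f\mu$, followed by Pinsker's inequality, gives
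\[
\ln\|f\|_s=\tfrac1s\ln\E[f\cdot f^{s-1}]\ge\kappa\,\E[f\ln f]\ge2\kappa a^2z^2 .
\]
This settles $n=1$.

For general $n$, split off the first coordinate, writing $X=(X_1,X')$, $Q=(Q_1,Q')$ and $U=U_1U'$. The case $n=1$, Minkowski's inequality (using $s\le r$) and induction give, in turn,
\[
\|U_1U'f\|_r\le\big\|\,\|U'f\|_{L^s(X_1)}\big\|_{L^r(Q')}
\le\big\|\,\|U'f\|_{L^r(Q')}\big\|_{L^s(X_1)}\le\|f\|_s .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\zeta\in(0,1/2)$, and put
\[
a=\frac{1-\zeta}{\Lambda},\quad
q=\frac{4\Lambda^2}{a\zeta^2c},\quad
r=\frac{(1-\zeta)\ln c}{\ln(1/a)},\quad
\kappa=rqa^{-r},\quad
d=\frac{(1+\zeta)\eta}{r-1}.
\]
Then $r\kappa=O(c^{-\zeta}\ln^2c)$. Fix $c$ so large that Lemma~\ref{lem:hyper} applies, that $r\kappa<\zeta\eta$, and that $(a^2+(1-a)^2)^c<e^{-3}$. Until the last paragraph, $o(1)$ refers to $N\to\infty$.

\emph{The instance.} Take $n=2\lfloor(c\ln N)/2\rfloor$ items, half of price $1$ and half of price $0$. Encode an assortment by a string whose $i$th bit is $1$ if item $i$ has price $1$ and is present, or has price $0$ and is absent. Independently draw $S_1,\dots,S_N$ from $\mu$, a pair $(X,Q)$ as above, and a uniform position $J\in[N]$. The collection is $S_1,\dots,S_N$ with $S_J$ replaced by $X$. Two of its members coincide with probability at most $N^2(a^2+(1-a)^2)^n=o(1)$.

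Put
\[
\bar R=\frac\epsilon2+\frac1{2(1+\pi)},\qquad u=\frac{\pi\bar R}{1-\bar R}.
\]
The ranges of $\epsilon$ and $\pi$ give $\bar R\le1-\pi$, and hence $u\le1-\pi$. The request has $v_0=\pi$. It spreads weight $u$ evenly over the price-$1$ items of $Q$, and weight $1-\pi-u$ evenly over the price-$0$ items of $Q$. If either part of $Q$ is empty, use any fixed regular request.

A string with fractions $z_1$ and $z_0$ of ones on these two parts of $Q$ has revenue
\[
\frac{uz_1}{\pi+uz_1+(1-\pi-u)(1-z_0)} .
\]
This is strictly increasing in $z_1$ and nondecreasing in $z_0$. For $X$ we have $z_1=z_0=1$, so $R(X)=\bar R$. Using $(1-u)/(\pi+u)=(1-(1+\pi)\epsilon)/(2\pi)$, the value at $z_1=z_0=1/\Lambda$ is
\[
\frac{\bar R}{1+(\Lambda-1)(1-u)/(\pi+u)}=\frac{\bar R}{1+\epsilon/(\bar R-\epsilon)}=\bar R-\epsilon .
\]

The size of each part of $Q$ is binomial with mean $(2-o(1))(\Lambda/\zeta)^2\ln N$. With probability $1-o(1)$, both sizes are at least $(\Lambda/\zeta)^2\ln N$. Given such a $Q$, Hoeffding's inequality shows that each of the two fractions of each $S_j$ reaches $1/\Lambda=a+\zeta/\Lambda$ with probability at most $N^{-2}$. So, with probability $1-o(1)$, the only $\epsilon$-optimal position is $J$.

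\emph{Filters that favor $X$.} Fix the random choices of the index, and let it take at most $m$ steps. The replication bound gives $\sum_F\mu(F)\le N^{\eta+o(1)}$. Put $\bar\mu(F)=\max\{\mu(F),1/N\}$, and call $F$ \emph{lucky} for $Q$ if $\mu_Q(F)>N^d\bar\mu(F)$. By Lemma~\ref{lem:hyper} and $r-1-r\kappa\ge0$,
\begin{align*}
\P(X\text{ lies in a lucky filter})
&\le\sum_F\frac{\E_Q\,\mu_Q(F)^r}{(N^d\bar\mu(F))^{r-1}}
\le N^{-d(r-1)}\sum_F\mu(F)\,\bar\mu(F)^{-r\kappa}\\
&\le N^{-(1+\zeta)\eta+r\kappa+\eta+o(1)}=o(1).
\end{align*}

\emph{A reference run.} Run the index for at most $m$ steps with the same request on the unmodified sequence $S_1,\dots,S_N$. The \emph{span} of a step $(F,j)$ is the interval from $j$ to the returned position, or to $N$ if none is returned.

At most $N^{2+o(1)}$ filters have $\mu(F)\ge1/N$. For each of them, the probability that some $\lceil4\ln N/\mu(F)\rceil$ consecutive members of the sequence all lie outside $F$ is at most $N^{-3}$. So, with probability $1-o(1)$, every step with filter $F$ has a span of length at most $5\ln N/\bar\mu(F)$. (When $\mu(F)<1/N$ this is trivial.)

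The real run coincides with the reference run unless some reference step returns $J$, or has $J$ in its span and $X$ in its filter. Given $Q$ and $S_1,\dots,S_N$, the reference run is determined, $J$ is uniform, and $X$ is independent of $J$ with law $\mu_Q$. Thus $J$ is returned or output in the reference run with probability at most $(m+1)/N$. When the span bound holds, a step whose filter is not lucky has $J$ in its span and $X$ in its filter with probability at most
\[
\frac{5\ln N}{N\bar\mu(F)}\cdot N^d\bar\mu(F)=5N^{d-1}\ln N .
\]
Altogether, the index succeeds with probability at most $o(1)+(m+1)/N+5mN^{d-1}\ln N$. Success probability $2/3$ forces $m\ge N^{1-(1+\zeta)d}$ for large $N$.

As $c\to\infty$,
\[
(1+\zeta)\,d\ln c\ \longrightarrow\ \frac{(1+\zeta)^2}{1-\zeta}\,\eta\ln\frac{\Lambda}{1-\zeta}.
\]
Take $d(c)=(1+\zeta)d$, with $\zeta$ tending to zero sufficiently slowly as $c$ grows.
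\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ov}]
Suppose that such an index exists. We may assume $a\ge1\ge d$. Put $\omega=d/(8a)$. Take two sets $A$ and $B$ of $N_0$ vectors of dimension $\ell=c_0\log N_0$, for any constant $c_0$, and put $N=\lfloor N_0^{1/(2a)}\rfloor$.

In each setting we construct $O(N_0^{1+\omega})$ assortments on $n=O(N^{d/2})$ items, and one request for each $y\in B$. If an orthogonal pair exists, some assortment has revenue $1/2$ for some request. Otherwise all revenues are at most $3/7<1/2-\epsilon$.

Given this construction, split the assortments into $O(N_0^{1+\omega}/N)$ groups of size at most $N$. Index each group, submit every request to every group, and accept if some answer has revenue above $3/7$. The time is
\[
O\big(N_0^{1+\omega}N^{a-1}+N_0^{2+\omega}N^{-d/2}\big)=O(N_0^{2-\omega}),
\]
which also covers the constructions below. Only one answer needs to be correct, and repetition reduces the error. Since $\omega$ does not depend on $c_0$, this contradicts OVC.

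(i) We use Theorem~3.1 of \citet{Rub}. For each $2\le g\le\ell$, it gives a computationally efficient protocol for deciding whether Alice's $x\in\{0,1\}^\ell$ and Bob's $y\in\{0,1\}^\ell$ are orthogonal. Merlin sends Alice $O(\ell\log g/g)$ bits, Alice and Bob toss $O(\log\ell)$ common coins, and Bob sends Alice $O(g\log g)$ bits. If the vectors are orthogonal, some message of Merlin makes Alice always accept. Otherwise she accepts with probability at most $1/2$, whatever Merlin sends.

Choose a constant $g$ so large that Merlin has at most $N_0^\omega$ messages. Sample $k=\lceil32\ln N_0\rceil$ coin strings. By Hoeffding's inequality and a union bound, with probability at least $1-1/N_0$, Alice accepts on at most $3k/4$ of them for every non-orthogonal pair and every message of Merlin.

The items are the pairs consisting of an index in $[k]$ and a message of Bob. There are $O(\log N)$ of them, and all have price $1$. For each $x\in A$ and each message of Merlin, the assortment consists of the items on which Alice accepts. The request for $y$ has $v_0=1/2$ and gives weight $1/(2k)$ to each of the $k$ items that Bob would produce. If Alice accepts on a fraction $f$ of the strings, the revenue is $f/(1+f)$. This is $1/2$ for $f=1$ and at most $3/7$ for $f\le3/4$.

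(ii) Split the coordinates into $O(1)$ blocks of length at most $(d/2)\log_2N$. Create an item of price $0$ for each block and each bit pattern on it, and one extra item of price $1$. The assortment of $x\in A$ consists of its block patterns and the extra item, so $C=O(1)$.

Before normalization, the request for $y$ gives weight $1$ to the no-purchase option, to the extra item, and to each pattern that is not orthogonal to the corresponding block of $y$. All other weights are zero. The revenue is $1/2$ if $x$ and $y$ are orthogonal, and at most $1/3$ otherwise.
\end{proof}

\end{document}
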